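# Exact convergence rates for Dirichlet problems with a convexity constraint on polytopes

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider the minimization of a quadratic elliptic functional, with Lipschitz principal coefficients and a load $f\in L^2$, over the convex functions of $H^1_0(\Omega)$, where $\Omega\subset\mathbb R^d$ is a convex polytope and $d\ge2$. Carlier, Lachand-Robert and Maury proposed to minimize instead over the piecewise affine interpolates of convex functions, and proved convergence in the plane, without a rate. We show that on quasiuniform meshes the $H^1$ error of this scheme has the exact order $h|\log h|^{1/2}$ whenever the minimizer is not zero. If $f\in L^p$ for some $p>2$, meshes graded towards the faces of codimension two give the order $k^{-1/d}$ with $k$ nodes, which is optimal among shape regular meshes. The main tool is an estimate up to the boundary, valid in every bounded convex domain: the Hessian of the minimizer belongs to weak $L^2$.

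*Mathematics Subject Classification:* 65K10, 65N30, 49N60

## 1 Introduction

Let $\Omega\subset\mathbb R^d$, $d\geq2$, be bounded, open and convex, and let $\mathcal C$ denote the cone of convex functions on $\Omega$. We study the problem

$$
\min_{v\in\mathcal C\cap H^1_0(\Omega)}J(v),\qquad J(v)=\int_\Omega\Big[\tfrac12A\nabla v\cdot\nabla v+\tfrac12 b\,v^2+fv\Big]dx. \tag{1}
$$

Here $A$ is a Lipschitz field of symmetric matrices with $A\ge \mathrm{Id}$, $b\in L^\infty(\Omega)$ is nonnegative, and $f\in L^2(\Omega)$. The unique minimizer is denoted by $u$. It is nonzero if, for instance, $f\ge0$ and $f\not\equiv0$.

The model case is $A=\mathrm{Id}$, $b=0$, for which we write $J=J_f$. Then $u$ is the $H^1_0$ projection of $\Delta^{-1}f$ onto the convex functions.

Carlier, Lachand-Robert and Maury [6] introduced a finite element scheme for such problems. Their main theorem asserts that, for $d=2$ and quasiuniform meshes, the discrete solutions converge in the energy space and locally uniformly. The aim of this paper is to determine the exact speed of convergence on polytopes, in every dimension $d\geq 2$.

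We treat the homogeneous Dirichlet condition, which is the case for which the proof in [6] is written. The other side conditions allowed in [6], such as those of the monopolist's problem and of the convex envelope, are not covered.

### 1.1 Notations

We write $\|\cdot\|_p$ for the norm of $L^p(\Omega)$, and set

$$
a(v,w):=\int_\Omega A\nabla v\cdot\nabla w+bvw,\qquad g:=f+bu-(\operatorname{div}A)\cdot\nabla u .
$$

The minimizer is characterized by

$$
a(u,v-u)+\int_\Omega f(v-u)\ge0\qquad\forall v\in\mathcal C\cap H^1_0(\Omega). \tag{2}
$$

Hence $f\mapsto u$ is Lipschitz from $L^2$ to $H^1_0$, and $\|u\|_{H^1}+\|g\|_2\le C\|f\|_2$. Being subharmonic, $u$ is nonpositive. By convexity it is bounded, and either $u\equiv0$ or

$$
u\le-c\operatorname{dist}(\cdot,\partial\Omega)\quad\text{for some }c>0. \tag{3}
$$

Whenever meshes are involved, $\Omega$ is a polytope. In that case $\rho(x)$ is the distance from $x$ to the union of the $(d-2)$-dimensional faces of $\Omega$ (the corners, if $d=2$).

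Let $(T_n)$ be a sequence of conforming simplicial meshes of $\overline\Omega$. We denote by $h_T$ the diameter of a simplex $T$ and by $k_n$ the number of nodes, and we assume that $h_n:=\max_{T\in T_n}h_T\to0$. The space of continuous piecewise affine functions is $E_n$, and $I_n$ is the nodal interpolation operator. The *star* of a node is the union of the simplices containing it.

The sequence is *admissible* if there is $\kappa$ such that, for all large $n$ and all $T\in T_n$:

* **(M1)** $T$ contains a ball of radius $h_T/\kappa$;
* **(M2)** there is an interior node $z_T$ such that the convex hull $D_T$ of the stars of $z_T$ and of the vertices of $T$ meets at most $\kappa$ simplices.

Under (M1), simplices that touch have comparable diameters. For admissible meshes, all simplices meeting $D_T$ therefore have diameter comparable to $h_T$. Thus $\operatorname{diam}D_T\le Ch_T$, and the sets $D_T$ have bounded overlap. Since $D_T$ is convex and contains $T$, the scaled Poincaré and Sobolev inequalities hold on it with uniform constants.

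Let $0\le\alpha<2/d$. The sequence is *$\alpha$-graded* if it satisfies (M1) and, for some $s_n\to0$,

$$
\kappa^{-1}H_n(x)\le h_T\le\kappa H_n(x)\quad\forall x\in T\in T_n,\qquad H_n:=s_n(\rho+s_n)^\alpha . \tag{4}
$$

The case $\alpha=0$ is that of *quasiuniform* meshes. For $\alpha>0$ these are the usual meshes for corner and edge singularities; they can be produced by bisection [18]. Since $\rho^{-\alpha d}$ is integrable, $k_n\simeq\int_\Omega H_n^{-d}\simeq s_n^{-d}$.

Graded sequences are admissible, with a larger $\kappa$. Indeed, the Lipschitz constant of $H_n$ tends to zero. So, for fixed $R$ and large $n$, $H_n$ stays within a factor $2$ of $H_n(x)$ on the ball $B(x,RH_n(x))$. If $R$ is large, this ball contains a point of $\Omega$ at distance more than $2\kappa H_n(x)$ from $\partial\Omega$. The simplex containing that point has only interior vertices, and (M2) follows by comparing volumes.

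### 1.2 Approach

Set $\mathcal C_n:=I_n(\mathcal C\cap C^0(\overline\Omega))$ and $K_n:=E_n\cap H^1_0(\Omega)$. The scheme of [6] defines $u_n$ as the solution of

$$
\min_{w\in\mathcal C_n\cap K_n}J(w). \tag{5}
$$

A function $w\in E_n$ belongs to $\mathcal C_n$ exactly when the lower convex hull $v$ of its nodal values interpolates them. This is a closed convex condition. If moreover $w\in K_n$, then $v=0$ on $\partial\Omega$, because any convex combination of nodes that lies on $\partial\Omega$ involves boundary nodes only. Hence

$$
u_n=I_nv_n\quad\text{for some Lipschitz }v_n\in\mathcal C\cap H^1_0(\Omega). \tag{6}
$$

The function $u_n$ itself need not be convex. Imposing its convexity can destroy convergence, as Choné and Le Meur showed [8].

Other discretizations are due, among others, to Aguilera and Morin [1], Oberman [15], Wachsmuth [19], and Mérigot and Oudet [13]. The last paper bounds the Hausdorff distance between discrete and continuous constraint sets. Mirebeau [14] solves problems over $\mathcal C_n$ efficiently on grids, and Li and Nochetto [10] prove pointwise rates for the convex envelope. We know of no earlier convergence rate for (5).

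A sharp rate requires control of $D^2u$ up to the boundary. Carlier and Lachand-Robert [5] proved $C^1$ regularity for problems of this type. Interior $C^{1,1}$ regularity goes back to unpublished notes of Caffarelli and Lions; see [11, 20] for accounts and extensions. Hölder estimates on the gradient for $L^p$ loads appear in unpublished work of Caffarelli, Carlier and Lions. Recent work on boundary regularity concerns the monopolist's problem, whose boundary values are free; see [7] and the discussion in [12, Remark 1.9]. These results do not give the global estimate that we need.

We obtain it by working separately on each set where $\nabla u$ is constant. Several ingredients are borrowed:

* localizing the optimality condition to these sets is an idea of Rochet and Choné [17], developed in [12];
* the disintegration of Lebesgue measure on them was studied by Caravenna and Daneri [4];
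* the concavity of $1/\Delta u$ along them is a form of the inverse Hessian inequality of Alvarez, Lasry and Lions [2].

We combine these with a contraction inequality for the measure $\Delta u\,dx$ (Lemma 5), similar in form to the measure contraction property of metric geometry. The error analysis then follows Falk's argument for variational inequalities [9], with an additional estimate (Lemma 1) for the nonconformity $u_n-v_n$.

## 2 Convergence

Our main result is the following.

**Theorem 1** *Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a convex polytope and let $f\in L^2(\Omega)$. The following estimates hold for all large $n$.*

*(i) If $(T_n)$ is admissible, then*
$$\|u-u_n\|_{H^1}\le C\,h_n|\log h_n|^{1/2}\,\|f\|_2 .$$

*(ii) If $(T_n)$ is quasiuniform and $u\not\equiv0$, then*
$$\inf_{w\in E_n}\|\nabla(u-w)\|_2\ge c\,h_n|\log h_n|^{1/2}.$$

*(iii) If $(T_n)$ is $\alpha$-graded with $0<\alpha<2/d$, and $f\in L^p(\Omega)$ with $p>2$, then*
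$$\|u-u_n\|_{H^1}\le C\,k_n^{-1/d}\,\|f\|_p .$$

*(iv) If $(T_n)$ satisfies (M1) and $u\not\equiv0$, then*
$$\inf_{w\in E_n}\|\nabla(u-w)\|_2\ge c\,k_n^{-1/d}.$$

*The constants $C$ depend only on $\Omega$, $A$, $b$, $\kappa$ and, in (iii), on $\alpha$ and $p$. The constants $c>0$ may also depend on $f$.*

Thus, on quasiuniform meshes, $h_n|\log h_n|^{1/2}$ is the order of the error for *every* load with nonzero minimizer, however smooth. No other method using the spaces $E_n$ can do better. Without the convexity constraint the error would be $O(h_n)$.

The proof rests on the next theorem, which we prove in Sect. 3. Recall that $0\le D^2u\le\Delta u\,\mathrm{Id}$, so that bounds on $\Delta u$ are bounds on the whole Hessian.

**Theorem 2** *(i) Let $\Omega\subset\mathbb R^d$, $d\ge2$, be any bounded open convex set and let $f\in L^2(\Omega)$. Then $u\in W^{2,1}(\Omega)$, and*

$$
\int_E\Delta u\le C\,|E|^{1/2}\,\|f\|_2\qquad\text{for every Borel set }E\subset\Omega. \tag{7}
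$$

*(ii) If $\Omega$ is a polytope, then $\|\nabla u\|_\infty\le C\|f\|_2$, and*

$$
\|\rho\,\Delta u\|_p\le C\|f\|_p\qquad\text{for } f\in L^p(\Omega),\ 2\le p\le\infty. \tag{8}
$$

*The constants depend only on $\Omega$, $A$, $b$. For $J=J_f$ one can take $C=2d\sqrt{d-1}$ in (7) and $C=\operatorname{diam}\Omega$ in (8).*

In the rest of this section $\Omega$ is a polytope, the meshes are admissible, and $G:=\Delta u+|g|$. By (7), the decreasing rearrangement of $G$ at $t$ is at most $C\|f\|_2\,t^{-1/2}$. Together with Theorem 2(ii), this gives

$$
\|G\|_q\le C(2-q)^{-1/q}\|f\|_2\quad(1\le q<2),\qquad \|\rho G\|_p\le C\|f\|_p\quad(2\le p\le\infty). \tag{9}
$$

We need two lemmas. The first says that the gap between a convex function and its interpolate is controlled by the interpolate alone.

**Lemma 1** *Let $v\in\mathcal C\cap C^0(\overline\Omega)$ and let $\ell$ be affine. Then, on every $T\in T_n$,*

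$$
0\le I_nv-v\le Ch_T^{1-d/2}\,\|\nabla(I_nv-\ell)\|_{L^2(D_T)} .
$$

*Proof.* The first inequality is convexity. For the second, we subtract an affine function from $v$, and so assume that $\ell=0$ and that $I_nv$ has zero mean on $D_T$. Let $m$ be the maximum of $|I_nv|$ over $T$ and the star of $z:=z_T$. Equivalence of norms on affine functions and Poincaré's inequality give
$$m\le Ch_T^{1-d/2}\|\nabla I_nv\|_{L^2(D_T)}.$$

Since $z$ is interior, its star contains a ball centered at $z$ with radius comparable to $h_T$. Hence there is $\delta=\delta(\kappa,d)\in(0,1]$ such that $y:=z-\delta(x-z)$ lies in this star for every $x\in T$. By convexity,

$$
-(1+\delta)m\le(1+\delta)v(z)\le\delta v(x)+v(y)\le\delta v(x)+m .
$$

Thus $v\ge-3m/\delta$ on $T$, while $I_nv\le m$ there. □

**Lemma 2** *Let $q_0:=2d/(d+2)$, $\varepsilon_T:=\|G\|_{L^{q_0}(D_T)}$ and $\varepsilon_n:=\big(\sum_{T\in T_n}\varepsilon_T^2\big)^{1/2}$. Then*

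$$
\|u-I_nu\|_{H^1}+\|u-u_n\|_{H^1}\le C\varepsilon_n .
$$

*Proof.*

*Step 1.* Let $\ell_T$ be the affine function with the same mean and the same mean gradient as $u$ on $D_T$. The Sobolev–Poincaré and Hölder inequalities give

$$
h_T^{-1}\|u-\ell_T\|_{L^2(D_T)}+\|\nabla(u-\ell_T)\|_{L^2(D_T)}\le C\varepsilon_T,\qquad \int_TG\le Ch_T^{d/2-1}\varepsilon_T. \tag{10}
$$

Set $v:=u-\ell_T$. We claim that $|v(z)|\le Ch_T^{1-d/2}\varepsilon_T$ at each vertex $z$ of $T$.

Suppose that $z$ is interior, and let $\bar v_r$ be the mean of $v$ on $B(z,r)$. Choose $r\simeq h_T$ with $B(z,r)\subset D_T$. Convexity gives $v(z)\le\bar v_r$, and also $2v(x)\le v(z)+v(2x-z)$. Averaging the latter over $B(z,r/2)$ yields $v(z)\ge2\bar v_{r/2}-\bar v_r$. The claim then follows from (10).

If $z\in\partial\Omega$, then $z$ belongs to a facet $\Phi\subset\partial\Omega$ of some simplex of its star. On $\Phi$ the function $v=-\ell_T$ is affine, so $|v(z)|\le Ch_T^{(1-d)/2}\|v\|_{L^2(\Phi)}$. The claim follows from the trace inequality and (10).

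Consequently $\|\nabla I_nv\|_{L^2(T)}\le C\varepsilon_T$. Since $u-I_nu=v-I_nv$, we obtain $\|u-I_nu\|_{H^1}\le C\varepsilon_n$.

*Step 2.* Let $\sigma:=g-A:D^2u$, so that $|\sigma|\le CG$. For $\varphi\in H^1_0\cap L^\infty$ we have $a(u,\varphi)+\int f\varphi=\int\sigma\varphi$. This follows by approximating $\varphi$, in $H^1$ and almost everywhere, with uniformly bounded test functions. Therefore

$$
J(w)-J(u)=\tfrac12a(w-u,w-u)+\int_\Omega\sigma(w-u)\qquad\forall w\in K_n .
$$

Now $J(u_n)\le J(I_nu)$, and $\int\sigma(v_n-u)\ge0$ by (2) and (6). Hence

$$
\tfrac12a(u_n-u,u_n-u)\le C\varepsilon_n^2+\int_\Omega|\sigma|(I_nu-u)+\int_\Omega|\sigma|(I_nv_n-v_n).
$$

For $v=u$ and for $v=v_n$, Lemma 1 and (10) give

$$
\int_\Omega|\sigma|(I_nv-v)\le C\sum_T\varepsilon_T\|\nabla(I_nv-\ell_T)\|_{L^2(D_T)}\le C\varepsilon_n\big(\varepsilon_n+\|\nabla(I_nv-u)\|_2\big).
$$

Thus $\|u-u_n\|_{H^1}^2\le C\varepsilon_n(\varepsilon_n+\|u-u_n\|_{H^1})$, which proves the lemma. □

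*Proof of Theorem 1(i) and (iii).* For $q_0\le q\le2$, set $\beta(q):=1+d/2-d/q\ge0$. Hölder's inequality gives $\varepsilon_T\le Ch_T^{\beta(q)}\|G\|_{L^q(D_T)}$. Since $\ell^q\subset\ell^2$ and the $D_T$ have bounded overlap, every family $\mathcal S\subset T_n$ satisfies

$$
\Big(\sum_{T\in\mathcal S}\varepsilon_T^2\Big)^{1/2}\le C\max_{T\in\mathcal S}h_T^{\beta(q)}\;\|G\|_q , \tag{11}
$$

with $C$ independent of $q$.

For (i), take $\mathcal S=T_n$ and $q=2-1/|\log h_n|$. Then $h_n^{\beta(q)}\le Ch_n$ and $(2-q)^{-1/q}\le C|\log h_n|^{1/2}$. By (9) and (11),

$$
\varepsilon_n\le Ch_n|\log h_n|^{1/2}\|f\|_2, \tag{12}
$$

and Lemma 2 applies.

For (iii), fix $q\in[q_0,2)$ with $(1+\alpha)\beta(q)\ge1$. By (4), $h_T\le CH_n$ on $D_T$. Let $\mathcal S$ consist of the simplices $T$ for which $D_T$ meets $\{\rho\le s_n\}$. They satisfy $h_T\le Cs_n^{1+\alpha}$, so the left member of (11) is at most $Cs_n\|f\|_2$.

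For the other simplices we have $h_T\le Cs_n\rho^\alpha$ on $D_T$, whence $\varepsilon_T\le Cs_n\|\rho^\alpha G\|_{L^2(D_T)}$. Define $r>0$ by $\frac12=\frac\alpha p+\frac{1-\alpha}r$. Since $p>2$, we have $r<2$. Hölder's inequality and (9) give

$$
\|\rho^\alpha G\|_2\le\|\rho G\|_p^\alpha\,\|G\|_r^{1-\alpha}\le C\|f\|_p ,
$$

where $\|G\|_r\le C\|G\|_1$ is used if $r<1$. So $\varepsilon_n\le Cs_n\|f\|_p\le Ck_n^{-1/d}\|f\|_p$. □

Parts (ii) and (iv) are proved in Sect. 4. In the setting of [6] we also obtain uniform convergence up to the boundary, with a rate.

**Corollary 3** *If $\Omega$ is a convex polygon, $f\in L^2(\Omega)$ and $(T_n)$ is quasiuniform, then $\|u-u_n\|_\infty\le Ch_n|\log h_n|\,\|f\|_2$ for large $n$.*

*Proof.* As $d=2$, Lemmas 1 and 2 and (10) give $\|u-I_nu\|_\infty\le C\varepsilon_n$. Apply the discrete Sobolev inequality $\|w\|_\infty\le C|\log h_n|^{1/2}\|w\|_{H^1}$, $w\in E_n$ (see [3, Sect. 4.9]), to $w=I_nu-u_n$, and use Lemma 2 and (12). □

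## 3 Second derivatives of the minimizer

In this section $\Omega$ is any bounded open convex set. Until the last step of the proof of Theorem 2, we assume that $f$ is bounded and that $u\not\equiv0$. In particular $u<0$ in $\Omega$.

We begin with a qualitative fact. The proof is that of Caffarelli and Lions (see [11]), except that we lift an affine function by multiplying it by $1-\epsilon$, which respects the boundary condition.

**Lemma 3** *The gradient of $u$ is locally Lipschitz in $\Omega$.*

*Proof.* Let $x_0$ range over a compact subset of $\Omega$ and let $r$ be small. The constants in this proof may depend on that subset, on $u$ and on $f$. Let $\ell_0$ be a supporting affine function of $u$ at $x_0$, and let $\eta$ be the maximum of $u-\ell_0$ on $\overline B(x_0,r)$, attained at $x_1$. It suffices to prove $\eta\le Cr^2$, since this bounds the second differences of the convex function $u$. We assume $\eta>0$, and note that $\eta\le Cr$.

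Let $\ell_1$ support $u$ at $x_1$, and put $m:=\ell_1-\ell_0$ and $\bar\ell:=(\ell_0+\ell_1)/2$. Since $m(x_1)=\eta$ and $m(x_0)\le0$, we have $|\nabla m|\ge\eta/r$. Moreover

$$
\bar\ell+|m|/2\le u<0\quad\text{in }\Omega,\qquad \bar\ell(x_1)=u(x_1)-\eta/2,\qquad |\bar\ell|\le C\quad\text{in }\Omega.
$$

Set $\epsilon:=\eta/|\bar\ell(x_1)|\le C\eta$, which is less than $1$ for small $r$. Let $\ell:=(1-\epsilon)\bar\ell$ and $\varphi:=(\ell-u)_+$. As $\ell\le0$ in $\Omega$, the function $u+\varphi=\max(u,\ell)$ belongs to $\mathcal C\cap H^1_0(\Omega)$.

On the convex set $S:=\{\varphi>0\}$ we have $|m|<2\epsilon|\bar\ell|\le C\eta$. So $S$ lies in a slab of width $Cr$. Also, $\varphi$ is concave on $S$ and $\varphi(x_1)=\eta/2$, so that $\int\varphi\ge\eta|S|/(2d+2)$. From (2),

$$
\int_\Omega|\nabla\varphi|^2\le\int_\Omega\big(f+bu-\operatorname{div}(A\nabla\ell)\big)\varphi\le C\int_\Omega\varphi .
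$$

Poincaré's inequality in the slab now gives $(\int\varphi)^2\le|S|\int\varphi^2\le Cr^2|S|\int\varphi$. Hence $\eta\le Cr^2$. □

For $\xi\in\mathbb R^d$, let $\ell_\xi(x):=\xi\cdot x-\sup_{y\in\Omega}(\xi\cdot y-u(y))$ be the largest affine minorant of $u$ with slope $\xi$. It is continuous in $(\xi,x)$. For $\xi\in\nabla u(\Omega)$, define the convex sets

$$
F_\xi:=\{x\in\Omega:\nabla u(x)=\xi\}=\{x\in\Omega:u(x)=\ell_\xi(x)\},\qquad Z_\xi:=\{x\in\overline\Omega:\ell_\xi(x)=0\}.
$$

Since $\ell_\xi<0$ in $\Omega$, the set $Z_\xi$ is either empty or a proper face of $\overline\Omega$. Furthermore $Z_\xi\subset\overline{F_\xi}$. Indeed, if $z\in Z_\xi$, $y\in F_\xi$ and $0<\tau\le1$, then convexity and $u\le0$ give
$$u((1-\tau)z+\tau y)\le\tau u(y)=\ell_\xi((1-\tau)z+\tau y).$$

We use the following representative of $\Delta u$, defined at every point:

$$
\Lambda(x):=\limsup_{r\to0}\frac{2d}{r^2}\Big(\frac1{|\partial B_r|}\int_{\partial B(x,r)}u\;-\;u(x)\Big).
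$$

By Lemma 3 it is a nonnegative, locally bounded Borel function, equal to $\Delta u$ almost everywhere.

Let $x_0,x_1\in F_\xi$ and $x=(1-\tau)x_0+\tau x_1$, with $0<\tau\le1$. Let $t_0,t_1\ge0$ satisfy $(1-\tau)t_0+\tau t_1=1$. The function $v=u-\ell_\xi$ vanishes on $F_\xi$, and for small $z$
$$v(x+z)\le(1-\tau)v(x_0+t_0z)+\tau v(x_1+t_1z).$$
Averaging over spheres, we get

$$
\Lambda(x)\le(1-\tau)t_0^2\Lambda(x_0)+\tau t_1^2\Lambda(x_1). \tag{13}
$$

For $t_0=0$, the inequality for $v$ reads $v(x+z)\le\tau v(x_1+z/\tau)$, and it extends by continuity to $x_0\in\overline{F_\xi}$. Hence

$$
\Lambda\le\Lambda(y)/\tau\quad\text{on }\ \tau y+(1-\tau)\overline{F_\xi},\qquad y\in F_\xi,\ 0<\tau\le1. \tag{14}
$$

Finally, let $\nu$ be the image under $\nabla u$ of Lebesgue measure on $\Omega$. The disintegration theorem provides probability measures $\lambda_\xi$, concentrated on $F_\xi$ for $\nu$-almost every $\xi$, such that $dx=\int\lambda_\xi\,d\nu(\xi)$. We fix a Borel representative of $g$, and set

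$$
\mu_\xi:=\Lambda\,\lambda_\xi,\qquad M_\xi:=\mu_\xi(F_\xi).
$$

The next lemma is the localized optimality condition.

**Lemma 4** *For $\nu$-almost every $\xi$, every convex function $\psi:\mathbb R^d\to[0,\infty)$ that vanishes on $Z_\xi$ satisfies*

$$
\int\psi\,d\mu_\xi\le\int\psi\,g_+\,d\lambda_\xi . \tag{15}
$$

*Proof.*

*Step 1.* Suppose that $\varphi\ge0$ and $u+\varphi\in\mathcal C\cap H^1_0(\Omega)$. Approximate $\varphi$ by nonnegative test functions, in $H^1$ and almost everywhere, and integrate by parts. Since $A:D^2u\ge\Delta u\ge0$, Fatou's lemma and (2) give

$$
\int_\Omega\varphi\,\Delta u\le\int_\Omega\varphi\,g_+ . \tag{16}
$$

*Step 2.* Let $\mathcal D$ be the countable set of functions $\max(0,m_1,\dots,m_j)$, where the $m_i$ are affine with rational coefficients. For $\psi\in\mathcal D$, let $U_\psi$ be the open set of all $\xi$ such that $\ell_\xi<0$ on the closure of $\{x\in\Omega:\psi(x)>0\}$. Take a nonzero $\chi\in C_c(U_\psi)$ with $\chi\ge0$, and define

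$$
u_t:=\max\Big(u,\ \max_{\xi\in\operatorname{supp}\chi}\big[\ell_\xi+t\chi(\xi)\psi\big]\Big),\qquad \varphi_t:=\frac{u_t-u}t .
$$

The inner maximum is convex and Lipschitz. For small $t>0$ it is nonpositive in $\Omega$, by compactness. Then $u\le u_t\le0$, so $u_t\in\mathcal C\cap H^1_0(\Omega)$ and (16) holds for $\varphi_t$.

We have $\chi(\nabla u)\psi\le\varphi_t\le(\max\chi)\psi$. If $u_t(x)>u(x)$ along a sequence $t\to0$, the maximizers $\xi_t$ satisfy $\ell_{\xi_t}(x)\to u(x)$. Therefore $\xi_t\to\nabla u(x)$, while $\varphi_t(x)\le\chi(\xi_t)\psi(x)$. It follows that $\varphi_t\to\chi(\nabla u)\psi$ pointwise. By dominated convergence in the right member of (16),

$$
\int_\Omega\chi(\nabla u)\,\psi\,\Delta u\le\int_\Omega\chi(\nabla u)\,\psi\,g_+ .
$$

Since $\chi$ is arbitrary and $\mathcal D$ is countable, we conclude that for $\nu$-almost every $\xi$, inequality (15) holds for all $\psi\in\mathcal D$ with $\xi\in U_\psi$.

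*Step 3.* Fix such a $\xi$, let $\psi$ be as in the statement, and let $\delta>0$. There is $\psi'\in\mathcal D$ with $(\psi-2\delta)_+\le\psi'\le(\psi-\delta)_+$ on $\overline\Omega$. The closure of $\{x\in\Omega:\psi'>0\}$ is contained in $\{\psi\ge\delta\}$, which does not meet $Z_\xi$. Hence $\xi\in U_{\psi'}$. Apply (15) to $\psi'$ and let $\delta\to0$. □

We now show that $\mu_\xi$ cannot concentrate near the relative boundary of $F_\xi$. The proof uses only the convexity and the local regularity of $u$.

**Lemma 5** *For $\nu$-almost every $\xi$, we have $M_\xi<\infty$ and*

$$
\mu_\xi\big(\tau y+(1-\tau)F_\xi\big)\ge(1-\tau)^{d-1}M_\xi\qquad\forall y\in F_\xi,\ 0<\tau<1. \tag{17}
$$

*Proof.*

*Step 1.* Let $v$ and $W$ be smooth convex functions, with $W$ defined on $\mathbb R^d$. Set
$$N:=\Delta v\,\mathrm{Id}-D^2v,\qquad V(x):=x-\nabla W(\nabla v(x)).$$
The rows of $N$ are divergence free ($N$ is the first Newton tensor of $D^2v$, see [16]). The matrix $D^2v\,N$ is symmetric and positive semidefinite. Therefore

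$$
\operatorname{div}(NV)=(d-1)\Delta v-\operatorname{tr}\big(D^2W(\nabla v)\,D^2v\,N\big)\le(d-1)\Delta v .
$$

So, for every Lipschitz $\zeta\ge0$ with compact support,

$$
\int\big[NV\cdot\nabla\zeta+(d-1)\zeta\,\Delta v\big]\,dx\ge0. \tag{18}
$$

By mollification and Lemma 3, (18) remains true for $v=u$, for any convex $W\in C^1(\mathbb R^d)$, and for $\zeta$ supported in $\Omega$.

*Step 2.* Fix $z\in\mathbb Q^d$, extend $u$ to $\overline\Omega$ by lower semicontinuity, and take

$$
W_j(\xi):=\max_{x\in\overline\Omega}\big[\xi\cdot x-u(x)-|x-z|^2/j\big].
$$

This function is convex and $C^1$, and $\nabla W_j(\xi)\in\overline\Omega$ is the unique maximizer. For $\xi\in\nabla u(\Omega)$, the set of maximizers of $\xi\cdot x-u(x)$ on $\overline\Omega$ is $\overline{F_\xi}$. Thus, as $j\to\infty$, $\nabla W_j(\xi)$ converges to the projection $\pi_z(\xi)$ of $z$ onto $\overline{F_\xi}$. By dominated convergence, (18) holds with $v=u$ and $V(x)=x-\pi_z(\nabla u(x))$.

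The gradient of $u$ is constant on the half-open segment from $x$ to $\pi_z(\nabla u(x))$. Hence $D^2u\,V=0$ wherever $\nabla u$ is differentiable, and $NV=\Delta u\,V$ almost everywhere.

Choose $\zeta=\chi(\nabla u)\,\eta$, with nonnegative $\chi\in C^1_c(\mathbb R^d)$ and $\eta\in C^1_c(\Omega)$. Using $D^2u\,V=0$ again, we find $V\cdot\nabla\zeta=\chi(\nabla u)\,V\cdot\nabla\eta$. Thus

$$
\int\chi(\xi)\int\big[(x-\pi_z(\xi))\cdot\nabla\eta+(d-1)\eta\big]\,d\mu_\xi\;d\nu(\xi)\ge0 .
$$

The inner integral is therefore nonnegative for $\nu$-almost every $\xi$. The exceptional set can be chosen independent of $z\in\mathbb Q^d$ and of $\eta$ in a countable dense family. The measures $\mu_\xi$ are locally finite in $\Omega$, and $\pi_z(\xi)\to y$ when $z\to y\in F_\xi$. Consequently, for $\nu$-almost every $\xi$,

$$
\int\big[(x-y)\cdot\nabla\eta+(d-1)\eta\big]\,d\mu_\xi\ge0\qquad\forall y\in F_\xi,\quad\forall\eta\in C^1_c(\Omega),\ \eta\ge0. \tag{19}
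$$

*Step 3.* For $0<s\le1$, the function $\eta_s(x):=\eta(y+(x-y)/s)$ has compact support in $\Omega$. By (19),

$$
\frac d{ds}\Big(s^{1-d}\int\eta_s\,d\mu_\xi\Big)=-s^{-d}\int\big[(x-y)\cdot\nabla\eta_s+(d-1)\eta_s\big]\,d\mu_\xi\le0 .
$$

Hence $\int\eta_s\,d\mu_\xi\ge s^{d-1}\int\eta\,d\mu_\xi$ for all such $\eta$. This implies $\mu_\xi(y+s(E-y))\ge s^{d-1}\mu_\xi(E)$ for every Borel set $E\subset\Omega$. Taking $E=F_\xi$ and $s=1-\tau$ gives (17). The set in the left member of (17) is relatively compact in $\Omega$, so $M_\xi<\infty$. □

*Proof of Theorem 2.* In Steps 1, 2 and 4 we fix $\xi$ for which Lemmas 4 and 5 hold, and drop the index $\xi$. Only the case $M>0$ needs attention.

*Step 1: the mass of $\mu$.* The function $\psi=|\ell|$ is allowed in (15), and it is affine and positive on $\Omega$. For $y\in F$ we have $\psi\ge\tau\psi(y)$ on $\tau y+(1-\tau)F$. So (17) gives

$$
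\int\psi\,d\mu\ge\psi(y)\,M\int_0^1(1-\tau)^{d-1}d\tau=\frac{\psi(y)M}d .
$$

The right member of (15) is at most $(\sup_F\psi)\int g_+\,d\lambda$. Taking the supremum over $y$, we get

$$
M\le d\int g_+\,d\lambda. \tag{20}
$$

*Step 2: proof of (7).* Since $M=\int\Lambda\,d\lambda$ and $\lambda$ is a probability measure, there is $y\in F$ with $\Lambda(y)\le M$. Let $t>M$ and $\tau=M/t$. By (14), $\Lambda\le t$ on $\tau y+(1-\tau)F$. By (17),

$$
\mu(\{\Lambda>t\})\le\big(1-(1-\tau)^{d-1}\big)M\le(d-1)\frac{M^2}t .
$$

The last bound is trivial for $0<t\le M$. We now use (20) and Jensen's inequality, and integrate with respect to $\nu$:

$$
\int_{\{\Delta u>t\}}\Delta u\,dx\le\frac{B^2}t\quad\forall t>0,\qquad B:=d\sqrt{d-1}\,\|g_+\|_2 .
$$

Hence $\int_E\Delta u\le t|E|+B^2/t$. Optimizing in $t$ gives $\int_E\Delta u\le2B|E|^{1/2}$. This is (7), and $g=f$ when $J=J_f$. In particular $\|u\|_{W^{2,1}}\le C\|f\|_2$.

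*Step 3: the Lipschitz bound.* From now on $\Omega$ is a polytope. Let $\Phi$ be a facet, with inner unit normal $e$. Apply Fubini's theorem in a fixed cylinder contained in $\Omega$ whose base lies in the relative interior of $\Phi$. We find a point $x_0$ of this base such that $s\mapsto u(x_0+se)$ tends to $0$ as $s\to0$ and has $W^{2,1}$ norm at most $C\|f\|_2$ on a fixed interval. Hence $u(x_0+se)\ge-Ls$ for small $s$, with $L=C\|f\|_2$.

Let $x\in\Omega$ be at distance $s$ from the hyperplane of $\Phi$. For small $\epsilon>0$ we can write $x_0+\epsilon se=\epsilon x+(1-\epsilon)x'$ with $x'\in\Phi$. Convexity and $u\le0$ give $-L\epsilon s\le\epsilon u(x)$. Considering all facets, we get $|u|\le L\operatorname{dist}(\cdot,\partial\Omega)$.

The supporting function of $u$ at $x$ is nonpositive in $\Omega$, so $|\nabla u(x)|\operatorname{dist}(x,\partial\Omega)\le|u(x)|$. Thus $\|\nabla u\|_\infty\le L$. It follows that $\|g\|_p\le C\|f\|_p$ for $2\le p\le\infty$.

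*Step 4: proof of (8).* Let $2\le p<\infty$. We first record some consequences of $M>0$.

* We have $\Lambda>0$ on $F$. Otherwise, by (14), $\Lambda$ would vanish on a set that has positive $\mu$-measure by (17).
* The function $1/\Lambda$ is concave on $F$. To see this, take $t_i$ proportional to $1/\Lambda(x_i)$ in (13).
* The measure $\lambda$ is concentrated on the relative interior $F^\circ$ of $F$. Indeed, (17) with $y\in F^\circ$ and $\tau\to0$ shows this for $\mu$, and $\Lambda>0$.
* The set $F$ has empty interior, since $\Lambda$ would vanish there. As $Z\subset\overline F$ and $F\subset\Omega$, the face $Z$ is therefore not a facet.

Let $\theta:=\operatorname{dist}(\cdot,Z)$ if $Z\ne\emptyset$, and $\theta:=\operatorname{diam}\Omega$ otherwise. Then $\theta$ is convex, and by the last point
$$0<\rho\le\theta\le\operatorname{diam}\Omega\quad\text{in }\Omega.$$

The map $(s,t)\mapsto s^pt^{1-p}$ is convex for $s,t>0$, increasing in $s$ and decreasing in $t$. Hence $\Psi:=\theta^p\Lambda^{p-1}$ is convex on $F$. Choose affine functions $m_1,m_2,\dots$ on $\mathbb R^d$ with $m_i\le\Psi$ on $F$ and $\sup_im_i=\Psi$ on $F^\circ$.

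If $z\in Z$, $y\in F$ and $0<\tau\le1$, then $\theta((1-\tau)z+\tau y)\le\tau\theta(y)$. Together with (14), this gives $\Psi((1-\tau)z+\tau y)\le\tau\Psi(y)$. Letting $\tau\to0$, we see that $m_i\le0$ on $Z$. So $\psi_j:=\max(0,m_1,\dots,m_j)$ is allowed in (15).

The function $w_j:=(\psi_j/\theta)^{1/(p-1)}$ is bounded on $F$, because $\psi_j$ is Lipschitz and vanishes on $Z$. On $F^\circ$ it increases to $\theta\Lambda$ as $j\to\infty$. By (15),

$$
\int w_j^p\,d\lambda\le\int\psi_j\Lambda\,d\lambda\le\int\psi_jg_+\,d\lambda=\int w_j^{p-1}\,\theta g_+\,d\lambda .
$$

Hölder's inequality and monotone convergence yield $\int(\theta\Lambda)^p\,d\lambda\le\int(\theta g_+)^p\,d\lambda$. After integration with respect to $\nu$,

$$
\|\rho\,\Delta u\|_p\le\operatorname{diam}\Omega\;\|g_+\|_p .
$$

The case $p=\infty$ follows by letting $p\to\infty$. With Step 3, this proves (8).

*Step 5: unbounded loads.* Let $f^j$ be the truncation of $f$ at levels $\pm j$, and $u^j$ the corresponding minimizer. Then $u^j\to u$ in $H^1_0$. All the estimates of the theorem hold for $u^j$, trivially so if $u^j\equiv0$. By (7), the Hessians $D^2u^j$ are bounded in $L^{3/2}(\Omega)$, so they converge weakly to $D^2u$ in that space. The estimates pass to the limit with the same constants. □

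## 4 Optimality of the rates

We assume here that $\Omega$ is a polytope and that $u\not\equiv0$. The constants may depend on $f$. Set $N_r:=\{x\in\Omega:\rho(x)<r\}$, so that $|N_r|\le Cr^2$. The logarithm in Theorem 1 comes from the fact that $u$ must bend at every scale near the faces of codimension two.

**Lemma 6** *There are $c_0,r_0>0$ such that $\int_{N_r}\Delta u\ge c_0r$ for $0<r\le r_0$.*

*Proof.* Fix a $(d-2)$-dimensional face of $\Omega$. For small $r$, it contains at least $cr^{2-d}$ points $x_i$ such that the balls $B(x_i,r)$ are disjoint and $\Omega\cap B(x_i,r)=x_i+rW$. Here $W$ is the intersection of the unit ball with a fixed wedge.

No nonzero affine function vanishes on both flat sides of $W$. By the usual compactness argument, $\|v\|_{L^1(W)}\le C\|D^2v\|_{L^1(W)}$ for all $v\in W^{2,1}(W)$ that vanish on these sides. Scaling and (3) give

$$
cr^{d+1}\le\int_{x_i+rW}|u|\le Cr^2\int_{x_i+rW}\Delta u .
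$$

It remains to sum over $i$. □

*Remark.* By the Cauchy–Schwarz inequality, $\int_{N_r}(\Delta u)^2$ does not tend to zero with $r$. So on a polytope a nonzero minimizer *never* belongs to $H^2(\Omega)$, and weak $L^2$ cannot be replaced by $L^2$ in Theorem 2(i).

A singular function can still be well approximated if its Hessian concentrates near the faces of the mesh. Estimate (7) excludes this, as the following proof shows.

*Proof of Theorem 1(ii) and (iv).* Let $w\in E_n$ and $e_T:=\|\nabla(u-w)\|_{L^2(T)}$. For $0<\delta<1/2$, let $T^\delta$ be the image of $T$ under the homothety of ratio $1-\delta$ about its barycenter. Then $|T\setminus T^\delta|\le d\delta|T|$.

By (M1) there is a Lipschitz function $\eta\ge0$ on $T$, equal to $1$ on $T^\delta$ and to $0$ on $\partial T$, with $|\nabla\eta|\le C/(\delta h_T)$. Since $w$ is affine on $T$ and $\Delta u\ge0$,

$$
\int_{T^\delta}\Delta u\le\int_T\eta\,\Delta u=-\int_T\nabla\eta\cdot\nabla(u-w)\le C\delta^{-1}h_T^{d/2-1}e_T. \tag{21}
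$$

We first prove (iv). By (7), we can fix $\delta$, independently of $n$, so that the sets $T^\delta$ carry at least half of $\int_\Omega\Delta u>0$. There are at most $Ck_n$ simplices, and $\sum_Th_T^d\le C$. Hence $\sum_Th_T^{d-2}\le Ck_n^{2/d}$. Summing (21) and using the Cauchy–Schwarz inequality gives $c\le Ck_n^{1/d}\|\nabla(u-w)\|_2$, as required.

For (ii), let $h_n\le r\le r_0$, and let $\mathcal S_r$ be the family of simplices that meet $N_r\setminus N_{\delta r}$. They lie in $\overline{N_{2r}}$, so there are at most $Cr^2h_n^{-d}$ of them. The set

$$
E:=N_{\delta r}\cup\bigcup_{T\in\mathcal S_r}(T\setminus T^\delta)
$$

has measure at most $C\delta r^2$. By (7), $\int_E\Delta u\le C\sqrt\delta\,r$. We fix $\delta$, independently of $r$ and $n$, so that this is at most $c_0r/2$. Lemma 6 and (21) then give

$$
\frac{c_0r}2\le\sum_{T\in\mathcal S_r}\int_{T^\delta}\Delta u\le Ch_n^{d/2-1}\big(r^2h_n^{-d}\big)^{1/2}\Big(\sum_{T\in\mathcal S_r}e_T^2\Big)^{1/2}.
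$$

In other words, $\sum_{T\in\mathcal S_r}e_T^2\ge ch_n^2$.

Apply this to the radii $r_j:=r_0(\delta/2)^j$, $j\ge0$, that are at least $h_n$. For large $n$ there are at least $c|\log h_n|$ of them. The corresponding families are pairwise disjoint: if $i>j$ and $T\in\mathcal S_{r_i}$, then $\rho<2r_i\le\delta r_j$ on $T$, so $T\notin\mathcal S_{r_j}$. Summing over $j$, we obtain

$$
\|\nabla(u-w)\|_2^2\ge c\,h_n^2|\log h_n| .
$$

This completes the proof of Theorem 1. □
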